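# Geometric and Optimal Convergence Rates for Successor Feature Deep Q-Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When reinforcement learning tasks share their dynamics and differ only in reward, successor features (SFs) allow knowledge to be reused across them. For SFs learned by a deep network (SF-DQN), Zhang et al. (2024) gave a local error bound of order $\log^2T/T$ after $T$ iterations. It requires large batches and a greedy policy with a small Lipschitz constant. This paper proves that the same update converges geometrically when there is no Bellman noise, for every batch size $N\ge1$ and every value of that constant. With noise level $\sigma$, the error is of order $\sigma/((1-\gamma)\sqrt{NT})$, and we prove a matching lower bound. The analysis covers generalized policy improvement (GPI) and the parameter symmetries of deep ReLU networks. It also covers continuous state spaces in which the greedy action keeps switching near the optimum. There we show that SF-DQN can be locally unstable, and that a weighted Q-value loss restores convergence for every finite margin constant.

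## 1 Introduction

A reinforcement learning (RL) agent often has to pursue several goals in one environment. If each reward is linear in a common feature vector, the Q-function of a policy is the inner product of the reward weights with the discounted sum of future features. This sum is the successor feature (Dayan, 1993; Barreto et al., 2017). Stored SFs evaluate old policies on a new task, and GPI acts on the best of these evaluations.

Zhang et al. (2024) analyzed SF-DQN, which learns the SF with a deep network while acting on its current estimate. Their main theorem bounds the error by $O(\log^2T/T)$ from an initialization near the ground truth. To our knowledge, it remains the best finite-time guarantee for this algorithm.

**Focus of this paper.** We determine the local rate of SF-DQN, and we ask which restrictions on the greedy policy are needed.

**Contributions.**

**(C1) Geometric and optimal rates.** Without Bellman noise, accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ iterations instead of $\widetilde O(1/\epsilon)$. With noise, the last iterate attains the optimal statistical rate with no logarithmic loss. One transition per update suffices, with or without GPI.

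**(C2) Weaker conditions on the policy and the network.** The pointwise Lipschitz condition on the policy is replaced by a margin condition. Identifiability is required only up to symmetry, and we prove that it holds for almost every ReLU network under full-support sampling.

**(C3) An instability and its remedy.** If the margin constant is large, SF-DQN can be repelled from the exact solution. A sufficiently weighted Q-value loss removes the restriction on this constant.

### 1.1 Related Works

**Successor features in RL.** Barreto et al. (2017) bound the transfer error of GPI, given accurate SFs. Shrirao et al. (2026) prove asymptotic convergence of a full-gradient variant for finite spaces, smooth networks and a fixed sampling law. They point out that the vector target jumps when the greedy action changes, and they obtain stationarity for limit sets without ties. Adding a Q-value loss to the SF loss is an existing empirical technique (Janz et al., 2019; Ma et al., 2020). Our contribution on this point is the guarantee.

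**RL with neural networks.** Cai et al. (2019), Xu & Gu (2020) and Ke et al. (2024) obtain polynomial rates for wide scalar networks under a fixed sampling policy. Settai et al. (2026) prove exponential convergence of mean-field population dynamics to a regularized fixed point. Zhang et al. (2023) prove local geometric convergence of scalar DQN with a large buffer, up to an error set by the buffer size. These analyses do not face a discontinuous vector target.

**Learning under a changing policy.** Zou et al. (2019) analyze linear SARSA under a small Lipschitz constant. Meyn (2024) shows that nearly greedy sampling keeps linear Q-learning bounded. Mehta & Meyn (2026) exhibit a second equilibrium even when $Q^\star$ is realizable, so a global guarantee cannot be expected from realizability alone.

## 2 Preliminaries

**Markov decision process.** The state space $\mathcal S$ is standard Borel, the action set $\mathcal A$ is finite, and all given maps are measurable. Write $x=(s,a)$. The transition kernel is $P(\cdot\mid x)$, the discount is $\gamma\in(0,1)$, and $B=1/(1-\gamma)$. The current task has reward $\phi(x,s')^\top w^\star$, where $\phi,w^\star\in\mathbb R^d$ have norm at most one. Let $\pi^\star$ be a deterministic optimal policy, and set
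$$\operatorname{gap}(s)=Q^\star(s,\pi^\star(s))-\max_{a\ne\pi^\star(s)}Q^\star(s,a).$$

**Successor feature.** The SF $\psi^\star$ of $\pi^\star$ satisfies $Q^\star=\psi^{\star\top}w^\star$ and $\|\psi^\star\|_\infty\le B$. The Bellman noise
$$\xi(x,s')=\phi(x,s')+\gamma\psi^\star(s',\pi^\star(s'))-\psi^\star(x)$$
has mean zero given $x$. Let $\sigma\le2B$ bound $\|\xi(x,s')\|$ almost surely, for every $x$. Deterministic transitions give $\sigma=0$.

## 3 Problem Formulation and Algorithm

**Problem formulation.** The agent observes features and rewards along one trajectory. It estimates $w^\star$, and it fits $\psi^\star$ by a network $\psi_\theta$ whose backpropagated Jacobian is $J_\theta(x)$.

**Generalized policy improvement.** The agent may hold finitely many frozen SFs $\hat\psi_i$ from earlier tasks, with $\|\hat\psi_i\|_\infty\le2B$. Their overshoot is
$$\zeta=\max_i\sup_x\big(\hat\psi_i(x)^\top w^\star-Q^\star(x)\big)_+,$$
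with $\zeta=0$ if there are none. If each $\hat\psi_i$ is uniformly within $\epsilon$ of the SF of some policy, then $\zeta\le\epsilon$, however different the tasks are.

### 3.1 Successor Feature Deep Q-Network

Fix $\kappa\in(0,1]$, an exploration rate $\varepsilon\in[0,1-\gamma^2)$, and a weight $\lambda\ge0$.

**Algorithm 1.** For $t=0,\dots,T-1$:

1. Set $Q_t=\psi_{\theta_t}^\top w_t$. Let $\pi_t$ be greedy for $\widetilde Q_t=\max\{Q_t,\max_i\hat\psi_i^\top w_t\}$.
2. Extend the trajectory by $N$ transitions, indexed by $j\in\mathcal D_t$. Play $\pi_t$ with probability $1-\varepsilon$ and a uniform action otherwise. Record the features $\phi_j$, the rewards $r_j$, and $x_j^+=(s_{j+1},\pi_t(s_{j+1}))$.
3. With $W_t=I+\lambda w_tw_t^\top$, update
$$\theta_{t+1}=\theta_t-\frac{\eta_t}N\sum_{j\in\mathcal D_t}J_{\theta_t}(x_j)^\top W_t\big(\psi_{\theta_t}(x_j)-\phi_j-\gamma\psi_{\theta_t}(x_j^+)\big),$$
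$$w_{t+1}=w_t-\frac\kappa N\sum_{j\in\mathcal D_t}\phi_j(\phi_j^\top w_t-r_j).$$

For $\lambda=0$ this is the SF-DQN update of Zhang et al. (2024), with batch sums written as averages. A positive $\lambda$ adds a scalar temporal-difference (TD) loss on the Q-value.

## 4 Theoretical Results

### 4.1 Summary of Major Theoretical Findings

*Table 1: Main notation.*

| Symbol | Meaning |
|---|---|
| $G$ | Lipschitz constant of the network in $\theta$ |
| $\mathcal M$ | Parameters that represent $\psi^\star$ exactly |
| $\rho_1,\rho_2$ | Identifiability constants for the SF and the reward |
| $C$ | Margin constant |
| $\bar\gamma,\ \alpha$ | $\gamma/\sqrt{1-\varepsilon}$ and $(1-\bar\gamma)\rho_1$ |
| $C_0$ | Threshold $(1-\gamma)\alpha/(64\gamma G^2)$ |

**(T1) The error is a contracting term plus a noise term.** This holds for SF-DQN when $C\le C_0$ (Theorem 1). The policy assumption of Zhang et al. corresponds to $C=0$. The noise term is optimal (Theorem 5).

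**(T2) GPI preserves both rates.** Inaccurate source SFs add only a term proportional to $C\zeta$ (Theorem 2).

**(T3) The Q-value loss removes the threshold.** With a large enough $\lambda$, any finite $C$ is allowed (Theorem 3). With $\lambda=0$, some threshold is necessary (Theorem 4).

### 4.2 Assumptions

Let $P_\star$ be the state-action kernel of the $\varepsilon$-greedy version of $\pi^\star$. Let $\mu$ be an invariant law of $P_\star$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. Write $\mathbb B(R)$ for the closed ball of radius $R$ about $\theta^\star$.

**Assumption 1 (Realizability).** We have $\psi_{\theta^\star}=\psi^\star$. On some ball $\mathbb B(R_0)$, every map $\theta\mapsto\psi_\theta(x)$ is $G$-Lipschitz and $\|J_\theta(x)\|\le G$. For $\mu$-almost every $x$, this map is $C^1$ near $\theta^\star$ with derivative $J_\theta(x)$.

The last neighborhood may depend on $x$, so ReLU kinks are allowed. Put $\mathcal M=\{\theta\in\mathbb B(R_0):\psi_\theta=\psi^\star\}$ and $e(\theta)=\operatorname{dist}(\theta,\mathcal M)$.

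**Assumption 2 (Ergodicity on average).** There is $\tau<\infty$ such that $\|\frac1n\sum_{j<n}P_\star^j(x,\cdot)-\mu\|_{TV}\le\tau/n$ for all $x$ and $n$.

This concerns a single policy. It follows from uniform ergodicity, and it also permits periodic chains.

**Assumption 3 (Identifiability up to symmetry).** For some $0<\rho_1\le G^2$, we have $\|\psi_\theta-\psi^\star\|_\mu^2\ge\rho_1e(\theta)^2$ near $\theta^\star$. Also $\mathbb E_{x\sim\mu,s'\sim P}\,\phi\phi^\top\succeq\rho_2I$ with $\rho_2>0$.

A positive definite Gram matrix $\mathbb E_\mu J_{\theta^\star}^\top J_{\theta^\star}$ implies the first condition. With two or more hidden ReLU layers, however, that matrix is singular, because adjacent layers can be rescaled without changing the function. This is why we measure distance to $\mathcal M$.

**Assumption 4 (Margin).** There are $C\ge0$ and $y_0>0$ such that $P(\operatorname{gap}(s')\le y\mid x)\le Cy$ for all $x$ and $0\le y\le y_0$.

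This is a conditional form of the action-gap condition of Farahmand (2011). A uniform gap gives $C=0$. A decision boundary in a continuous state space typically gives $C>0$.

The last assumption is used only in Theorem 3.

**Assumption 5 (Value coverage).** For some $\chi<\infty$, we have $\|\psi_\theta^\top w^\star-Q^\star\|_\infty\le\chi\|\psi_\theta^\top w^\star-Q^\star\|_\mu$ near $\theta^\star$.

**Proposition 1 (The network conditions are generic).** Fix $w^\star$ and a fully connected ReLU architecture of any depth and widths. Let its inputs range over a compact semialgebraic set $\mathcal X$, such as a finite set, a box or a sphere. If there are no biases, assume $0\notin\mathcal X$. Fix a finite measure $\mathfrak m$ on $\mathcal X$.

For Lebesgue-almost every $\theta^\star$ the following holds. If $\psi^\star=\psi_{\theta^\star}$, and the input law under $\mu$ has support $\mathcal X$ and a density with respect to $\mathfrak m$, then Assumptions 1 and 5 and the first part of Assumption 3 hold.

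### 4.3 Main Theoretical Findings

Positive step sizes are *admissible* if $0\le1/\eta_{t+1}-1/\eta_t\le\alpha/2$ for all $t$. With $\omega=1+BC/(GC_0)$, define
$$\operatorname{err}_t=e(\theta_t)+\omega\|w_t-w^\star\|,\qquad b_t=(1+4\lambda)G\sigma\sqrt{\frac{\eta_t}{\alpha N}},\qquad\bar\zeta=\frac{C\zeta}{8GC_0}.$$

#### 4.3.1 Convergence analysis of SF-DQN

**Theorem 1 (SF-DQN without GPI).** Suppose that Assumptions 1–4 hold with $C\le C_0$, that $\lambda=0$, and that there are no source tasks. There is $c>0$, independent of $N$, $T$ and $(\eta_t)$, with the following property. Let $N\ge1$ and $T\ge1/c$, let the step sizes be admissible, and suppose
$$\|\theta_0-\theta^\star\|+\|w_0-w^\star\|\le c,\qquad\eta_0\le c,\qquad\sum_{t<T}\eta_tb_t\le c.\tag{1}$$
Then there is an event $\mathcal G$ of probability at least $1-3\exp(-c/(\eta_0+b_0))$ such that
$$\mathbb E[\operatorname{err}_T\mathbf 1_{\mathcal G}]\le\exp\Big(-\frac\alpha2\sum_{t<T}\eta_t\Big)\operatorname{err}_0+8b_T.\tag{2}$$
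On $\mathcal G$, we have $\|Q_T-Q^\star\|_\infty\le(G+2B)\operatorname{err}_T$.

**Corollary 1.** Take the setting and initialization of Theorem 1, and let $\delta\in(0,1)$.

(i) If $\sigma=0$ and $\eta_t\equiv\eta\le c/\log(6/\delta)$, then with probability at least $1-\delta$,
$$\operatorname{err}_T\le\frac2\delta\exp(-\alpha\eta T/2)\operatorname{err}_0.$$

(ii) Let $\eta_t=4/(\alpha(t+t_0))$ with $t_0\ge K\log^2(3/\delta)$, for a suitable $K$ independent of $N,T,\delta$. Then $\mathbb P(\mathcal G)\ge1-\delta$ and
$$\mathbb E[\operatorname{err}_T\mathbf 1_{\mathcal G}]\le\Big(\frac{t_0}{T+t_0}\Big)^2\operatorname{err}_0+\frac{16\,G\sigma}{(1-\bar\gamma)\rho_1\sqrt{NT}}.$$

**Remark 1 (No small Lipschitz constant).** Zhang et al. assume
$$|\pi_t(a|s)-\pi^\star(a|s)|\le C'\big(\|\theta_t-\theta^\star\|+\|w_t-w^\star\|\big)$$
for the greedy policy, and they require $C'$ to be small. The left side is $0$ or $1$, so their assumption forces $\pi_t=\pi^\star$ within distance $1/C'$. Our proof uses Assumption 4 only to bound the probability that these policies disagree. Hence Theorem 1 holds with $C=0$ under their assumption, for every finite $C'$.

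**Remark 2 (Reward initialization).** Zhang et al. allow any $w_0$, using a lower bound on the feature covariance of every batch. Suppose likewise that $\frac1N\sum_{j\in\mathcal D_t}\phi_j\phi_j^\top$ always has conditional mean at least $\rho_2I$. Then (8) below gives $\mathbb E\|w_t-w^\star\|^2\le(1-\kappa\rho_2)^t\|w_0-w^\star\|^2$. After a logarithmic number $t_1$ of iterations, $w_t$ is close to $w^\star$ with high probability, while $\theta_t$ has moved by $O(\eta_0t_1)$. For small $\eta_0$ and $\|\theta_0-\theta^\star\|\le c/2$, Theorem 1 then applies from time $t_1$.

#### 4.3.2 Convergence with GPI

**Theorem 2 (SF-DQN with GPI).** Allow source tasks, and add to (1) the conditions $\zeta\le c$ and $\bar\zeta\sum_{t<T}\eta_t\le c$. Then Theorem 1 holds with $4\bar\zeta$ added to the right side of (2).

**Remark 3 (Task relevance).** The GPI bound of Zhang et al. has order $\log^2T/T$, with a policy-shift penalty that shrinks when a source task is close to the target. The exponent in (2) has no such penalty, whatever the source tasks. If $C=0$ or the source SFs are exact, then $\bar\zeta=0$ and Corollary 1 is unchanged.

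#### 4.3.3 Removing the threshold with a Q-value loss

**Theorem 3 (Every finite margin constant).** Suppose that Assumptions 1–5 hold and $\lambda\ge(\chi C/C_0)^2$. Then the statements of Theorems 1 and 2 hold for this $\lambda$ without the condition $C\le C_0$, with $c$ depending on $\lambda$. Corollary 1 holds with $\sigma$ replaced by $(1+4\lambda)\sigma$.

**Theorem 4 (SF-DQN can be unstable).** There is a one-parameter model with $\theta^\star=0$, $\gamma=1/2$ and $\varepsilon=0$ that satisfies Assumptions 1–5 with $C=6$ and has the following property. Take $\lambda=0$, no source tasks, $w_0=w^\star$, any $N$, any $\theta_0\in(0,1/12]$, and step sizes with $\sum_t\eta_t=\infty$. With probability at least $1-64\theta_0^{-2}\sum_t\eta_t^2$, we have $\theta_t\ge\theta_0/2$ for all $t$, and at some time the greedy policy is wrong on half of the state space.

For the step sizes of Corollary 1(ii), this probability tends to one as $t_0\to\infty$. The weighted update converges on the same instance, by Theorem 3.

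#### 4.3.4 Optimality of the statistical rate

**Theorem 5 (Lower bound).** Let $\gamma\in(0,1)$, $\sigma\in(0,1]$ and $n\ge1$. There are two MDPs, each realized by one ReLU neuron and with noise at most $\sigma$, that satisfy Assumptions 1–5 with $G=\rho_1=\tau=\chi=1$, $\rho_2=1/4$ and $C=0$. For any estimator of $\theta^\star$ or $Q^\star$ from $n$ transitions, in one of the two MDPs the error is at least
$$\frac{\sigma}{6(1-\gamma)\sqrt n}$$
with probability at least $1/4$.

**Remark 4 (The earlier rate and noise).** With $n=NT$ and $\varepsilon=0$, this matches the leading term of Corollary 1(ii) up to an absolute constant. It also shows that a $\log^2T/T$ error bound with fixed $N$ cannot hold for general stochastic transitions. The gradient-error lemma of Zhang et al. applies the Bellman identity to individual transitions, which amounts to $\sigma=0$. Corollary 1(i) is therefore the direct improvement of their rate.

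### 4.4 Technical Challenges, and Comparison with Existing Works

**Beyond sublinear rates.** Zhang et al. bound the Markov sampling bias by an additive term of the order of the step size, which prevents geometric decay. We separate the Bellman noise, which is an exact martingale difference. Mixing error and distribution shift then enter only as a relative error in the contraction.

**Beyond DQN.** At error $e$, a wrong greedy action has probability $O(Ce)$ and changes the vector target by order one. A squared-distance argument would leave a variance term of order $\eta^2e$, and hence an error floor. We use the smoothed distance $\sqrt{e^2+b_t^2}$, to which these jumps contribute only through their first moment. The jumps are also nearly orthogonal to $w^\star$, because switching occurs between actions of nearly equal value. The Q-value loss therefore strengthens the contraction without appreciably enlarging them.

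**Beyond an isolated optimum.** The iterates can drift along $\mathcal M$ and leave the region where the assumptions hold. We bound their accumulated displacement, so no projection is needed. Related localization arguments for stochastic gradient descent appear in Fehrman et al. (2020).

## 5 Conclusions

SF-DQN converges geometrically without Bellman noise and at the optimal statistical rate with it. Action switching can destabilize it, and a Q-value loss repairs this.

The results are local and assume exact realizability and freshly collected batches. The constant $c$ depends on the instance, and we do not claim that our initial neighborhood contains that of Zhang et al. The optimal dependence on $G$, $\rho_1$ and $C$ remains open.

---

# Appendix

Appendix A fixes constants and decomposes the update. Appendix B states six lemmas and deduces Theorems 1–3. Appendix C proves Theorems 4 and 5. Appendix D proves the lemmas, and Appendix E proves Proposition 1.

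## A Notations and Preliminary Results

**Constants.** Put
$$\Lambda=1+4\lambda,\quad\beta=2\Lambda G^2,\quad A=8\gamma BGC=\frac{\alpha C}{8GC_0},\quad\nu=\min\Big\{\frac\alpha{64\beta},\frac{\rho_2}2\Big\}.$$
Then $\omega=1+8AB/\alpha$ and $A\zeta=\alpha\bar\zeta$. Define the linearization error
$$\Omega_R(x)=\sup\frac{\|\psi_\theta(x)-\psi_{\theta'}(x)-J_{\theta''}(x)(\theta-\theta')\|}{G\|\theta-\theta'\|}\in[0,2],$$
where the supremum is over $\theta\ne\theta'$ and $\theta''$ in $\mathbb B(2R)$. By Assumption 1 and dominated convergence, $\mu(\Omega_R)\to0$ as $R\to0$.

Fix a positive integer $n_0\ge2\tau/\nu$. Write $\bar E=(2G+2B+1)R$ and $p=2C\bar E$. Fix $0<R\le\min\{1,R_0/2\}$ so small that the local assumptions hold on $\mathbb B(2R)$ and
$$2GR\le B,\quad2\bar E\le y_0,\quad2\lambda(\bar E+BR)\le B,\quad\max\{R,p,4\tau p,\mu(\Omega_R)\}\le\nu.\tag{3}$$
Below, $K$ denotes constants that depend only on these fixed quantities and the instance. They do not depend on $N$, $T$, $(\eta_t)$ or $c$. The constant $c$ is chosen last, sufficiently small.

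**Blocks.** Split the $T\ge n_0$ iterations into consecutive blocks, each of a length $m$ between $\lceil n_0/N\rceil$ and $2\lceil n_0/N\rceil$. A block contains $n=mN\ge n_0$ transitions, and $m\le2n_0$.

Let $\theta,w,\eta,b$ be the values at the start of a block, and let primes denote values at its end. Put $h=m\eta\le2n_0c$. Admissibility gives, throughout the block,
$$\eta\ge\eta_t\ge\frac\eta{1+\alpha h/2},\qquad b\ge b'\ge(1-\alpha h/4)b.\tag{4}$$

A block is *good* if $\theta\in\mathbb B(R)$. In that case let $\bar\theta\in\mathbb B(2R)$ be a nearest point of $\mathcal M$, and set
$$u=\theta-\bar\theta,\quad e=\|u\|,\quad v=\|w-w^\star\|,\quad\Delta=\psi_\theta-\psi^\star,$$
$$q=\|\Delta^\top w^\star\|_\infty,\quad\Gamma=\sqrt{\lambda/\rho_1}\,\|\Delta^\top w^\star\|_\mu,\quad U=\sqrt{e^2+b^2},\quad V=U+\omega v.$$
The hypotheses of each of Theorems 1–3 imply
$$Aq\le\tfrac\alpha8\max\{e,\Gamma\}.\tag{5}$$
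If $C\le C_0$, this follows from $q\le Ge$. In Theorem 3 it follows from Assumption 5, the bound $\chi C/C_0\le\sqrt\lambda$, and $\rho_1\le G^2$.

**Decomposition of the update.** Let $t=t(j)$ be the iteration containing transition $j$. Let $\mathcal F_j$ be the history up to and including $x_j$. Write
$$x_j^\star=(s_{j+1},\pi^\star(s_{j+1})),\qquad z_j=\gamma\big(\psi^\star(x_j^\star)-\psi^\star(x_j^+)\big),\qquad\Delta_t=\psi_{\theta_t}-\psi^\star.$$
The TD error equals
$$\Delta_t(x_j)-\gamma\Delta_t(x_j^+)-\xi(x_j,s_{j+1})+z_j.$$
With $H_j=J_{\theta_t}(x_j)^\top W_t$, summing over the block gives
$$\theta'=\theta-S_0-S_1-M-Z,$$
where
$$S_0=\frac hn\sum_jH_j\big(\Delta(x_j)-\gamma\Delta(x_j^+)\big),\qquad S_1=\sum_j\frac{\eta_t}NH_j\big(\Delta_t(x_j)-\gamma\Delta_t(x_j^+)\big)-S_0,$$
$$M=-\sum_j\frac{\eta_t}NH_j\,\xi(x_j,s_{j+1}),\qquad Z=\sum_j\frac{\eta_t}NH_jz_j.$$
Let $\bar M$ be the largest norm of a partial sum of $M$, and let $\bar Z$ be the sum of the norms of the terms of $Z$. Let $D=\max_t\|\theta_t-\theta\|$ over the block, and let $E_t=\|\widetilde Q_t-Q^\star\|_\infty$. The symbol $\mathbb E_\circ$ denotes expectation given $\mathcal F_j$ at the first index of the block.

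**Concentration tools.** We use three standard martingale inequalities.

- (Doob) A square-integrable martingale satisfies $\mathbb E\max_{k\le n}\|M_k\|^2\le4\mathbb E\|M_n\|^2$.
- (Ville) A nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.
- (Pinelis, 1994, Theorem 3.5) A Euclidean martingale started at $0$, with increments bounded by constants $a_j$, satisfies $\mathbb P(\sup_k\|M_k\|\ge y)\le2\exp(-y^2/(2\sum_ja_j^2))$.

## B Proofs of Theorems 1–3

Lemmas 1–5 concern a good block.

**Lemma 1 (Pathwise bounds).** All iterates of the block lie in $\mathbb B(2R)$, and $\|w_t-w^\star\|\le v\le R$. Moreover:

(a) $E_t\le\min\{\bar E,\ q+GD+2Bv+\zeta\}$.

(b) If $\pi_t(s)\ne\pi^\star(s)$, then $\operatorname{gap}(s)\le2E_t$.

(c) $\|H_jz_j\|\le4\gamma BG\,\mathbf 1\{x_j^+\ne x_j^\star\}$.

(d) $\|S_0\|\le\beta he$, $\ \|S_1\|\le\beta hD+\alpha\beta h^2e$, and $D\le2(\beta he+\bar M+\bar Z)$. Each of $\|S_0\|,\|S_1\|,\bar M,\bar Z,D$ is at most $Kh$.

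**Lemma 2 (Averaging).** If $f(x,s')\in[0,1]$ is fixed at the start of the block, then
$$\Big|\mathbb E_\circ\frac1n\sum_jf(x_j,s_{j+1})-\mathbb E_{\mu\otimes P}f\Big|\le\nu.$$

**Lemma 3 (Contraction of the SF).** $\mathbb E_\circ\langle u,S_0\rangle\ge\alpha h(\frac78e^2+\Gamma^2)$.

**Lemma 4 (Contraction of the reward weights).** There is a random $\iota\in[0,1]$ with $\mathbb E_\circ\iota\ge\rho_2/2$ and $v'\le(1-2\alpha h\iota/\rho_2)v$.

By Lemma 4 and the triangle inequality, $V'$ is at most
$$\widetilde V=\sqrt{\|u-S_0-M\|^2+b^2}+\|S_1\|+\bar Z+\omega(1-2\alpha h\iota/\rho_2)v.$$

**Lemma 5 (Drift).** Let $\ell=\|S_0\|+\|S_1\|+\bar Z$. For a constant $K_1$,
$$\mathbb E_\circ\widetilde V\le(1-\alpha h/2)V+2\alpha h(b+\bar\zeta),\qquad\mathbb E_\circ\ell\le K_1h(V+\bar\zeta),\qquad\mathbb E_\circ\|M\|^2\le\alpha hb^2.$$

**Lemma 6 (Confinement).** Let $\mathcal G$ be the event that $\theta_t\in\mathbb B(R)$ at every block boundary, including $T$. Then $\mathbb P(\mathcal G)\ge1-3\exp(-c/(\eta_0+b_0))$.

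**Proof of Theorems 1–3.** Index blocks by superscripts. Let $\mathcal G_k$ be the event that the iterates at boundaries $0,\dots,k$ lie in $\mathbb B(R)$, and let $a_k=\mathbb E[V^{(k)}\mathbf 1_{\mathcal G_k}]$. Since $\mathcal G_{k+1}\subset\mathcal G_k$, Lemma 5 gives
$$a_{k+1}\le(1-\alpha h^{(k)}/2)a_k+2\alpha h^{(k)}(b^{(k)}+\bar\zeta).$$
We claim that
$$a_k\le\exp\Big(-\frac\alpha2\sum_{i<k}h^{(i)}\Big)\operatorname{err}_0+8b^{(k)}+4\bar\zeta.$$
This holds for $k=0$ because $V^{(0)}\le\operatorname{err}_0+b_0$. The induction step follows from (4), since
$$(1-\alpha h/2)(8b+4\bar\zeta)+2\alpha h(b+\bar\zeta)=8(1-\alpha h/4)b+4\bar\zeta\le8b'+4\bar\zeta.$$
At the last boundary, $V\ge\operatorname{err}_T$ and $\sum_ih^{(i)}\ge\sum_{t<T}\eta_t$. This proves the error bound, and Lemma 6 gives the probability of $\mathcal G$. On $\mathcal G$ we have $\|\psi_{\theta_T}\|_\infty\le2B$, so $\|Q_T-Q^\star\|_\infty\le Ge(\theta_T)+2B\|w_T-w^\star\|$. ∎

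**Proof of Corollary 1.** In (i), $b_t=0$ and $\mathbb P(\mathcal G^c)\le\delta/2$. Apply Markov's inequality to (2).

In (ii), the step sizes are admissible. Both $\eta_0+b_0$ and $\sum_t\eta_tb_t$ are at most $Kt_0^{-1/2}$, which gives (1) and the probability bound. Finally, $\sum_{t<T}\eta_t\ge\frac4\alpha\log\frac{T+t_0}{t_0}$ and $b_T\le2\Lambda G\sigma/(\alpha\sqrt{NT})$. ∎

## C Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Let $\mathcal S=[-1,1]$ and $\mathcal A=\{\pm1\}$. The next state is always uniform. Take $\phi=(as/12,\ a/2)$ and $w^\star=(1,0)$. Then $\pi^\star(s)=\operatorname{sign}s$ and $\psi^\star=(as/12+1/24,\ a/2)$. Use the model
$$\psi_\theta(s,a)=\psi^\star(s,a)+\theta\,(a,1).$$
Here $\operatorname{gap}(s)=|s|/6$. The assumptions hold with $G^2=\rho_1=2$, $\rho_2=1/432$, $\tau=\chi=1$ and $C=6$.

Since $w_t\equiv w^\star$, the greedy action at $s'$ is $a'=\operatorname{sign}(s'/12+\theta)$. One transition contributes the semi-gradient
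$$g=\frac32\theta+\frac a2\Big(\frac1{24}-\Big|\frac{s'}{12}+\theta\Big|\Big)-\frac{a'}4.$$
For $0\le\theta\le1/12$, we have $\mathbb E|s'/12+\theta|=1/24+6\theta^2$ and $\mathbb Ea'=12\theta$. Hence
$$\mathbb E[g\mid s,a]=-\tfrac32\theta-3a\theta^2\le-\theta.\tag{6}$$
Also $|g-\mathbb E[g\mid s,a]|\le1$ for all $\theta$, and $g\le2\theta+1$ for $\theta\ge0$.

We may assume $64\sum_t\eta_t^2<\theta_0^2$, so that $\eta_t<\theta_0/8$. By Kolmogorov's maximal inequality, with the stated probability the martingale $\sum_j\frac{\eta_t}N(g_j-\mathbb E[g_j\mid\mathcal F_j])$ stays within $\theta_0/8$ of zero. Work on this event.

If $\theta_t\ge\theta_0$, then $\theta_{t+1}\ge(1-2\eta_t)\theta_0-\eta_t\ge3\theta_0/4$. So every excursion below $\theta_0$ starts at or above $3\theta_0/4$. While the iterate is in $[0,\theta_0]$, its drift is nonnegative by (6), and the martingale changes by at most $\theta_0/4$. Therefore $\theta_t\ge\theta_0/2$ for all $t$.

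If also $\theta_t\le1/12$ for all $t$, then (6) gives $\theta_t\ge\frac78\theta_0+\frac{\theta_0}2\sum_{i<t}\eta_i\to\infty$, a contradiction. Once $\theta_t>1/12$, the greedy action is $+1$ everywhere, which is wrong for every $s<0$. ∎

**Proof of Theorem 5.** We use Le Cam's two-point method. Take states $\pm1$, one action (so the gap is infinite), and a fixed initial state. Next states are i.i.d. with mean $z\in\{0,(2n)^{-1/2}\}$. Let $\phi=(1+\sigma s')/2$, $w^\star=1$ and $\psi_\theta=\max\{\theta,0\}$. Then
$$Q^\star=\theta^\star=B(1+\sigma z)/2,\qquad|\xi|=\sigma|s'-z|/2\le\sigma,$$
and the assumptions hold with the stated constants.

The relative entropy of one transition of the second MDP with respect to the first is at most their chi-square divergence, $1/(2n)$. By Pinsker's inequality, the laws of the data have total variation distance at most $1/2$. Any test therefore errs with probability at least $1/4$ in one of the two MDPs. The two values of $\theta^\star$ differ by $B\sigma/(2\sqrt{2n})$, which is more than twice the claimed error. Rounding an estimator to the nearer value gives such a test. ∎

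## D Proofs of the Lemmas in Appendix B

### D.1 Proof of Lemma 1

Let $\Sigma_t=\frac1N\sum_{j\in\mathcal D_t}\phi_j\phi_j^\top\preceq I$ and $\tilde w_t=w_t-w^\star$. Then
$$\tilde w_{t+1}=(I-\kappa\Sigma_t)\tilde w_t,\tag{7}$$
$$\|\tilde w_{t+1}\|^2\le\|\tilde w_t\|^2-\kappa\tilde w_t^\top\Sigma_t\tilde w_t.\tag{8}$$
Thus $\|\tilde w_t\|$ never increases and is at most $c\le R$. It follows that $\|w_t\|\le2$ and $\|W_t\|\le\Lambda$.

On $\mathbb B(2R)$ the network is bounded by $2B$, so an update has norm at most $5BG\Lambda\eta_t$. For small $h$, induction gives $D\le5BG\Lambda h\le R$. Hence the block stays in $\mathbb B(2R)$.

(a) We have $\|Q_t-Q^\star\|_\infty\le\|\Delta_t^\top w^\star\|_\infty+2Bv$ and $\hat\psi_i^\top w_t\le Q^\star+\zeta+2Bv$. Now use $\widetilde Q_t\ge Q_t$ and $\|\Delta_t^\top w^\star\|_\infty\le\min\{2GR,\ q+GD\}$.

(b) Greediness gives $0\le Q^\star(s,\pi^\star(s))-Q^\star(s,\pi_t(s))\le2E_t$.

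(c) The vector $z_j$ vanishes unless $x_j^+\ne x_j^\star$, and $\|z_j\|\le2\gamma B$. The inequality in (b) gives $|z_j^\top w^\star|\le2\gamma\bar E$. By (3),
$$\|W_tz_j\|\le2\gamma B+2\lambda\cdot2\gamma(\bar E+BR)\le4\gamma B.$$

(d) The first two bounds follow from $\|H_j\|\le\Lambda G$, $\|\Delta\|_\infty\le Ge$, $\|\Delta_t-\Delta\|_\infty\le GD$ and (4). Partial sums of the update give $D\le\beta h(e+D)+\bar M+\bar Z$. The third bound follows when $\beta h\le1/2$. Finally, each sum has $n$ terms of norm at most $Kh/n$. ∎

### D.2 Proof of Lemma 2

We use a finite-horizon form of the Poisson-equation method (Benveniste et al., 1990). Integrating out $s'$, we may assume that $f$ depends only on $x$.

Let $g_k=\sum_{i<k}P_\star^i(f-\mu f)$. Then $|g_k|\le\tau$ by Assumption 2, and $g_{k+1}=f-\mu f+P_\star g_k$. Indexing the transitions of the block from $0$, we obtain
$$\sum_{j=0}^{n-1}(f(x_j)-\mu f)=g_n(x_0)+\sum_{j=1}^{n-1}\big[g_{n-j}(x_j)-P_\star g_{n-j}(x_{j-1})\big].$$
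By Lemma 1, the action law at $s_j$ is the one used by $P_\star$ whenever $\operatorname{gap}(s_j)>2\bar E$. This holds even if the parameters were just updated using $s_j$, because $\bar E$ is deterministic. Given $\mathcal F_{j-1}$, the exceptional event has probability at most $p$.

Each bracket therefore has conditional mean at most $2\tau p$ in absolute value. Dividing by $n$ gives the bound $\tau/n+2\tau p\le\nu$. ∎

### D.3 Proof of Lemma 3

Let $W_\star=I+\lambda w^\star w^{\star\top}$ and
$$f(x,s')=\Delta(x)^\top W_\star\big(\Delta(x)-\gamma\Delta(s',\pi^\star(s'))\big),\qquad|f|\le\beta e^2.$$
The quantity $\langle u,S_0\rangle/h$ is the average over $j$ of
$$(J_{\theta_t}(x_j)u)^\top W_t\big(\Delta(x_j)-\gamma\Delta(x_j^+)\big).$$
Three replacements turn this term into $f(x_j,s_{j+1})$:

- Replacing $J_{\theta_t}(x_j)u$ by $\Delta(x_j)$ costs at most $\beta e^2\Omega_R(x_j)$.
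- Replacing $W_t$ by $W_\star$ costs at most $\beta e^2R$, since $\|W_t-W_\star\|\le3\lambda R$.
- Replacing $x_j^+$ by $x_j^\star$ costs at most $\beta e^2$, on an event of conditional probability at most $p$.

Apply Lemma 2, after rescaling, to $f$ and to $\Omega_R$. By (3),
$$\mathbb E_\circ\langle u,S_0\rangle/h\ge\mathbb E_{\mu\otimes P}f-\beta e^2\big(\mu(\Omega_R)+R+p+4\nu\big)\ge\mathbb E_{\mu\otimes P}f-\alpha e^2/8.$$

The last step is the on-policy inequality of Tsitsiklis & Van Roy (1997), adjusted for exploration in the spirit of Meyn (2024). The law $\mu$ is invariant, and $P_\star$ plays $\pi^\star$ with probability at least $1-\varepsilon$. Hence
$$(1-\varepsilon)\,\mathbb E_{\mu\otimes P}\|W_\star^{1/2}\Delta(s',\pi^\star(s'))\|^2\le\|W_\star^{1/2}\Delta\|_\mu^2.$$
By the Cauchy–Schwarz inequality and Assumption 3,
$$\mathbb E_{\mu\otimes P}f\ge(1-\bar\gamma)\big(\|\Delta\|_\mu^2+\lambda\|\Delta^\top w^\star\|_\mu^2\big)\ge\alpha(e^2+\Gamma^2).\qquad∎$$

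### D.4 Proof of Lemma 4

If $v=0$, take $\iota=1$. Otherwise let $\tilde w=w-w^\star$ and $\iota=\frac1n\sum_j(\phi_j^\top\tilde w)^2/v^2$. Lemma 2 gives $\mathbb E_\circ\iota\ge\rho_2-\nu\ge\rho_2/2$.

Let $Y=\sum_t\tilde w_t^\top\Sigma_t\tilde w_t$, summed over the block. By (7) and the Cauchy–Schwarz inequality, $\|\tilde w_t-\tilde w\|\le\sqrt{mY}$. Therefore
$$v\sqrt{m\iota}=\Big(\sum_t\tilde w^\top\Sigma_t\tilde w\Big)^{1/2}\le(1+m)\sqrt Y\le2m\sqrt Y.$$
By (8), $v'^2\le v^2-\kappa Y\le(1-\kappa\iota/(4m))v^2$. Since $m\le2n_0$, this gives $v'\le(1-\kappa\iota/(16n_0))v$. The claim follows once $2\alpha h/\rho_2\le\kappa/(16n_0)$. ∎

### D.5 Proof of Lemma 5

**Noise.** The matrix $H_j$ is $\mathcal F_j$-measurable, so the terms of $M$ are martingale differences. Hence
$$\mathbb E_\circ M=0,\qquad\mathbb E_\circ\|M\|^2\le n(\eta\Lambda G\sigma/N)^2=\alpha hb^2,\qquad\mathbb E_\circ\bar M\le2\sqrt{\alpha h}\,b.$$

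**Switching.** The variable $E_t$ is $\mathcal F_j$-measurable. By Lemma 1(b) and Assumption 4, $\mathbb P(x_j^+\ne x_j^\star\mid\mathcal F_j)\le2CE_t$. Put $F=Aq+2ABv+\alpha\bar\zeta$. Parts (a) and (c) of Lemma 1 give
$$\mathbb E_\circ\bar Z\le hF+AGh\,\mathbb E_\circ D.$$
Insert this into Lemma 1(d). For small $h$ we obtain $\mathbb E_\circ D\le K(\sqrt h\,U+hF)$, and then
$$\mathbb E_\circ(\|S_1\|+\bar Z)\le(1+Kh)hF+Kh^{3/2}U\le2hF+\tfrac1{16}\alpha hU.\tag{9}$$
Since $q\le Ge$ and $\|S_0\|\le\beta he$, this proves the bound on $\mathbb E_\circ\ell$.

**Contraction.** Take $\beta^2h\le\alpha/16$. By Lemma 3,
$$\begin{aligned}\mathbb E_\circ\|u-S_0-M\|^2+b^2&\le U^2-2\alpha h(\tfrac78e^2+\Gamma^2)+2\beta^2h^2e^2+2\alpha hb^2\\&\le U^2-2\alpha h(\tfrac{13}{16}U^2+\Gamma^2-2b^2).\end{aligned}$$
Use Jensen's inequality, the bound $\sqrt{U^2+y}\le U+y/(2U)$, and $b\le U$. This gives
$$\mathbb E_\circ\sqrt{\|u-S_0-M\|^2+b^2}\le U-\alpha h\Big(\frac{13}{16}U+\frac{\Gamma^2}U-2b\Big).\tag{10}$$
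If $U=0$, then $u$, $S_0$, $M$ and $\Gamma$ vanish, and we read $\Gamma^2/U$ as $0$.

By (5), $2hAq\le\frac{\alpha h}4(U+\Gamma^2/U)$. Thus the sum of the left sides of (9) and (10) is at most
$$(1-\alpha h/2)U+2\alpha h(b+\bar\zeta)+4ABhv.$$
The remaining term of $\widetilde V$ has mean at most $(1-\alpha h)\omega v$. Since $4AB\le\alpha\omega/2$, the first claim follows. ∎

### D.6 Proof of Lemma 6

We use an exponential drift argument in the style of Hajek (1982), with the path length included in the potential.

Let $c_1=\min\{1,\alpha/(4K_1)\}$. In a good block put $X=\widetilde V-V+c_1\ell$. Then
$$|X|\le\|M\|+2\ell+Khv\le Kh.$$
Using $2\ell+Khv\le Kh$, Lemma 5 and $b\le V$, we obtain
$$\mathbb E_\circ X^2\le2\alpha hb^2+Kh^2(V+\bar\zeta)\le Kh(\eta_0+b_0)(V+\bar\zeta).$$
Set $\vartheta=c_2/(\eta_0+b_0)$. Choose $c_2>0$, independently of $c$, so that $\vartheta|X|\le1$ and $\vartheta\,\mathbb E_\circ X^2\le\frac{\alpha h}4(V+\bar\zeta)$. Lemma 5 then gives $\mathbb E_\circ X+\vartheta\,\mathbb E_\circ X^2\le3\alpha h(b+\bar\zeta)$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
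$$\mathbb E_\circ\exp\big(\vartheta[X-3\alpha h(b+\bar\zeta)]\big)\le1.\tag{11}$$

Stop at the first block boundary outside $\mathbb B(R)$, or at $T$ if there is none. The sums below run over the blocks before this time, all of which are good.

By (11) and Ville's inequality, except with probability $\exp(-\vartheta c_1R/8)$,
$$c_1\sum\ell-V^{(0)}\le\sum X\le\frac{c_1R}8+3\alpha\sum h(b+\bar\zeta).$$
By (4) and the hypotheses, $\sum h(b+\bar\zeta)\le Kc$ and $V^{(0)}\le K\sqrt c$. For small $c$, it follows that $\sum\ell\le R/4$.

The terms of the sums $M$, taken across these blocks, form one stopped martingale. Its squared increment bounds sum to at most $\alpha\sum_{t<T}\eta_tb_t^2\le\alpha cb_0$. By Pinelis's inequality, its norm stays below $R/4$ except with probability $2\exp(-R^2/(32\alpha cb_0))$. If $b_0=0$, it vanishes.

Outside the two exceptional events, the stopped iterate is within $c+R/4+R/4<R$ of $\theta^\star$. So no exit has occurred, and $\mathcal G$ holds. For small $c$, the exceptional probabilities sum to at most $3\exp(-c/(\eta_0+b_0))$. ∎

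## E Proof of Proposition 1

Write the network as $\Psi(z,\theta)$ with input $z$. The bounds involving $G$ follow from compactness.

**Regular points.** Call $(z,\theta)$ *regular* if, in a neighborhood of it, $\partial_\theta\Psi$ exists, is jointly continuous, and equals $J$. For each $z\in\mathcal X$, almost every $\theta$ is regular:

- With biases, almost surely no preactivation vanishes.
- Without biases, almost surely no preactivation vanishes unless an earlier layer has only negative preactivations. In that case $\Psi$ and $J$ vanish locally.

By Fubini's theorem, for almost every $\theta^\star$ the pair $(z,\theta^\star)$ is regular for $\mathfrak m$-almost every $z$. This gives Assumption 1.

**Constant rank.** Let $\mathcal V(\theta)$ be the span of the rows of $\partial_\theta\Psi(z,\theta)$, over all $z\in\mathcal X$ with $(z,\theta)$ regular. Its dimension is a version of the functional dimension of Grigsby et al. (2022).

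By the Tarski–Seidenberg theorem, first-order formulas in semialgebraic data define semialgebraic sets. So the finitely many level sets of $\dim\mathcal V$ are semialgebraic, and their boundaries are Lebesgue-null. Hence $\dim\mathcal V$ equals a constant $k$ near almost every $\theta^\star$. Fix such a point.

**Local coordinates.** Choose $k$ regular inputs and output coordinates whose gradients form a basis of $\mathcal V(\theta^\star)$. Let $\Phi_l(\theta)$ be the average of the $l$-th chosen coordinate over a small neighborhood of the $l$-th input, under the input law. These neighborhoods have positive mass, by full support.

Near $\theta^\star$, the functions $\Phi_l$ are $C^1$. Their gradients are independent and lie in $\mathcal V(\theta)$, so they span it. Complete $\Phi=(\Phi_1,\dots,\Phi_k)$ to a bi-Lipschitz $C^1$ chart $(\Phi,y)$ from a neighborhood of $\theta^\star$ onto a box.

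For each $z\in\mathcal X$, the map $\Psi(z,\cdot)$ is Lipschitz in this chart, and $\partial_y\Psi=0$ almost everywhere. It therefore does not depend on $y$. For $\theta$ near $\theta^\star$, the point $\bar\theta$ with coordinates $(\Phi(\theta^\star),y(\theta))$ thus lies in $\mathcal M$. By the Cauchy–Schwarz inequality,
$$e(\theta)\le\|\theta-\bar\theta\|\le K\|\Phi(\theta)-\Phi(\theta^\star)\|\le K'\|\psi_\theta-\psi^\star\|_\mu.$$
This is the first part of Assumption 3.

**Value coverage.** Apply the same argument to the scalar network $\Psi^\top w^\star$, excluding one more null set of $\theta^\star$. It gives a point $\bar\theta$ with $\psi_{\bar\theta}^\top w^\star=Q^\star$ and $\|\theta-\bar\theta\|\le K'\|\psi_\theta^\top w^\star-Q^\star\|_\mu$. The Lipschitz bound then yields Assumption 5 with $\chi=GK'$. ∎
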